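# BEST BANDELET FRAMES: APPROXIMATE SEARCH AND HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best bandelet frame of an image minimizes a Lagrangian over exponentially many geometric flows. We ask how closely this minimum can be approached, without exhaustive search, for an arbitrary image of $N\times N$ pixels. For discrete bandelets built from Daubechies wavelets with $p\ge2$ vanishing moments and locally parameterized flows, a frame within a factor $C\log^2N$ of the minimum is found with $N^{O(\log N)}$ operations. Only $N^{O(1)}$ operations are needed if, in the returned frame, the wavelet transform across the flow may be continued to the coarsest scale. The exponent 2 is optimal under the exponential time hypothesis: if $p\ge3$ and flows can vary at the pixel scale, no polynomial or quasi-polynomial algorithm reaches a factor $o((\log N/\log\log N)^2)$. For $\ell^q$ costs with $0<q<2$, both of our algorithms lose only a constant factor.

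**Key words.** bandelets, best basis, geometric flow, nonlinear approximation, hardness of approximation

**AMS subject classifications.** 41A46, 42C40, 65T60, 68Q17, 68W25

## 1. Introduction.

A bandelet basis represents an image sparsely only if its geometric flow is well chosen. Le Pennec and Mallat [14] choose the flows, together with a dyadic segmentation, by minimizing a Lagrangian, which is the approximation error plus a multiple of the number of parameters. They prove that the resulting *best bandelet frame* approximates $\mathbf C^\alpha$ geometrically regular images at the optimal rate $M^{-\alpha}$. A flow can have as many parameters as the image has columns, and a long bandelet depends on all of them. The search for the best frame in [14] is therefore exponential.

The known polynomial algorithms [14, 16] avoid this search by changing the dictionary: they work in blocks on which the flow is a polynomial, and try all polynomials. Little is lost on images with a bounded number of edges. Much can be lost when many structures follow one long flow, as in layered textures. We ask how close one can get to the minimum over the original flows, for *every* image, without exhaustive search. To our knowledge, neither an upper nor a lower bound was known.

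Section 2 defines the dictionary $\mathcal D$ of discrete bandelet frames for $N\times N$ images and reviews earlier work. We use Daubechies wavelets with $p\ge2$ vanishing moments and flows described by local quantized parameters. Thresholding in block dictionaries can need $cN^2/\log^2N$ parameters on images for which $\mathcal D$ needs $CN$.

Section 3 optimizes the flow in one square. Coarse averages of the warped image are replaced by guesses built from a bounded number of columns, which makes dynamic programming possible. The main theorem of section 4 then gives, for every image $f$ and threshold $T$, a frame $\widehat{\mathcal F}$ whose Lagrangian satisfies

$$\mathcal L(f,T,\widehat{\mathcal F})\le C\log^2N\,\min_{\mathcal F\in\mathcal D}\mathcal L(f,T,\mathcal F).\tag{1.1}$$

Such a frame is found in $\mathcal D$ with $N^{O(\log N)}$ operations. It is found with $N^{O(1)}$ operations in a dictionary $\mathcal D^+$ that has the same flows and segmentations but allows a full wavelet transform across the flow. For $\ell^q$ costs with $0<q<2$, the logarithms disappear.

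Section 5 proves a matching lower bound, for $p\ge3$ and flows that can vary at the pixel scale. Reaching any constant factor in (1.1) is NP-hard. Under the exponential time hypothesis, a factor $o((\log N/\log\log N)^2)$ cannot be reached in time $2^{(\log N)^{O(1)}}$, even with an output in $\mathcal D^+$.

## 2. The best bandelet frame problem.

### 2.1. Discrete bandelet frames.

We combine the discrete bases of [14, section 6.1] with the global flows of [14, section 4.2], and make the boundary conventions explicit. An image is an array $f[x,y]$, $0\le x,y<N$, extended by zero, where $N=2^\Lambda\ge2$. Scales are measured in pixels. The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters $p$, $K$, $q_0$, $q_1$ introduced below.

Let $h$ be the Daubechies filter with $p\ge2$ vanishing moments, supported in $[1-p,p]$. Consider an interval of integers whose length is a multiple of $2^L$ and is at least $2p\,2^L$. With the boundary filters of [4], $h$ defines spaces $V_0\supset\dots\supset V_L$, an orthonormal basis $\{\phi_{l,m}\}_m$ of $V_l$, and an orthonormal basis $\{\psi_{l,m}\}_m$ of $V_{l-1}\ominus V_l$. The $\phi_{0,m}$ are the Diracs $\delta_m$, and $P_l$ is the orthogonal projector on $V_l$. The following properties are standard.

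- **(W1)** The vectors $\phi_{l,m}$ and $\psi_{l,m}$ are bounded by $C2^{-l/2}$ and supported within distance $C2^l$ of $2^lm$. At distance $C2^l$ or more from both ends, they are translates $\phi_l[x-2^lm]$ and $\psi_l[x-2^lm]$ of the cascade sequences of $h$.
- **(W2)** A polynomial of degree less than $p$ coincides with a vector of $V_L$, except on the first and last $p$ samples. For the constant 1 on $[0,N)$, this vector is denoted by $\beta$. It is bounded by $C$, and $\|\beta\|^2=N$.
- **(W3)** The sequence $(-1)^x$ is orthogonal to the translates of $\psi_l$ for $l\ge2$. Its inner products with the translates of $\psi_1$ are $\pm\sqrt2$.

The wavelet basis stopped at level $l$ is $\mathcal E_l=\{\psi_{j,m}\}_{j\le l,\,m}\cup\{\phi_{l,m}\}_m$. We also set $\psi_{L+1,m}=\phi_{L,m}$ and $\mathcal E_{L+1}=\mathcal E_L$.

In a dyadic square of width $n$, coordinates are taken from the corner and $L=\max(0,\lfloor\log_2(n/2p)\rfloor)$. A *horizontal flow* is an integer sequence $g[x]$, $0\le x<n$, with $g[0]=0$ and $|g[x+1]-g[x]|\le2$. The warped image is

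$$Wf[x,y]=f[x,y+g[x]],\qquad 0\le x<n,\quad 0\le y+\max g<H,\tag{2.1}$$

where $H\le4n$ is the smallest multiple of $2^L$ with $H\ge n+\max g-\min g$. These pixels form a band that contains the square. The *bandelet basis* of this band is

$$\{W^{-1}(\psi_{j,m}\otimes e)\ :\ 1\le j\le L+1,\ m,\ e\in\mathcal E_j\}.\tag{2.2}$$

Taking $e\in\mathcal E_L$ for every $j$ gives another orthonormal basis with a fast transform, which we call the *completed basis*. Vertical flows are defined by exchanging $x$ and $y$.

**Definition 2.1.** *The admissible flows of width $n$ are given by a graph with layers $x=0,\dots,n-1$, constructible in time $N^{O(1)}$. Each layer has at most $N^K$ vertices, and edges join consecutive layers. Each vertex carries a value and a nonnegative integer cost. The values along any path through all the layers form a flow $g$, whose number of parameters $M_G(g)$ is the sum of the costs.*

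*The flows* resolve pixels *if, for $n=N$, every flow with values in $\{0,2\}$ is admissible with $M_G(g)\le KN$.*

The flows of [14] are obtained by rounding up functions $\sum_m\alpha_m\theta(2^{-k}x-m)$ of slope at most 2, where $\theta$ has compact support. They fit this definition when the $\alpha_m$ take $N^{O(1)}$ values and $2^k$ is at least a fixed fraction of a pixel. A vertex then records $k$ and the coefficients that are active on $[x,x+1]$. The simplest flows that resolve pixels are the linear splines with integer coefficients and a knot at each pixel.

A frame $\mathcal F$ of the dictionary $\mathcal D$ is given by a quadtree segmentation and a basis for each square. This basis is either the separable wavelet basis or the bandelet basis of an admissible horizontal or vertical flow. The dictionary $\mathcal D^+\supset\mathcal D$ also allows completed bases. If $M_S$ is the number of quadtree nodes and $M_G$ the total number of flow parameters, the Lagrangian is

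$$\mathcal L(f,T,\mathcal F)=\sum_{b\in\mathcal F}\min(|\langle f,b\rangle|^2,T^2)+T^2(M_S+M_G).\tag{2.3}$$

Keep the $M_B$ coefficients of amplitude at least $T$, and restrict each partial sum to its square. The result $f_M$ has $M=M_S+M_G+M_B$ parameters. Since each basis is orthonormal in its band,

$$\|f-f_M\|^2+T^2M\le\mathcal L(f,T,\mathcal F).\tag{2.4}$$

### 2.2. Existing search strategies.

An additive cost is minimized exactly over a tree of bases by the algorithm of Coifman and Wickerhauser [5], or by CART [8]. This optimizes the segmentation but not the flows. In [15], flows are fitted with a quadratic criterion, with no guarantee on the Lagrangian of a general image. The algorithms of [14, section 6.2] and of Mallat and Peyré [16] enumerate polynomial flows in blocks. At a polynomial geometric resolution, their dictionaries contain $N^{O(1)}$ distinct vectors; see [9]. This limits what they can do on general images.

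**Proposition 2.2.** *Suppose that the flows resolve pixels and $N\ge4p$. Let $A\ge1$, and let $\mathcal G$ be a family of at most $N^A$ vectors of norm at most 1. There is an image $f$, bounded by $C$ and represented exactly with $CN$ parameters in $\mathcal D$, with the following property. If $b_i\in\mathcal G$, $\sum_ia_i^2\le AN^2$, and $\|f-\sum_{i=1}^Ma_ib_i\|\le\|f\|/8$, then $M\ge cA^{-3}N^2/\Lambda^2$.*

*Proof of Proposition 2.2.* Take independent random signs $\epsilon_x$ for $p\le x<N-p$ and $\eta_k$ for $0\le k<N/4$. Put $F[4k]=\eta_k$ and $g[x]=1-\epsilon_x$, with $F$, $g$, and $\epsilon$ equal to zero elsewhere. Define

$$f[x,y]=\beta[x]\,F[y-g[x]],\qquad\zeta[x,y]=\epsilon_x\,(F[y]-F[y-2]).$$

Since $Wf=\beta\otimes F$, only the $CN$ coefficients with $j=L+1$ in (2.2) can be nonzero. Moreover, $\|f\|=N/2$, $\|\zeta\|\le N$, and $\langle f,\zeta\rangle=(N-2p)N/4\ge N^2/8$.

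For $b\in\mathcal G$ and $r\ge2$, two applications of Khintchine's inequality give $(\mathbb E|\langle b,\zeta\rangle|^r)^{1/r}\le\sqrt2\,r$. With $r=A\Lambda+1$, Markov's inequality and a union bound provide signs for which $|\langle b,\zeta\rangle|\le CA\Lambda$ for all $b\in\mathcal G$. The approximation then satisfies $N^2/16\le\langle\sum_ia_ib_i,\zeta\rangle\le\sqrt{AM}\,N\cdot CA\Lambda$. □

The bound on $\sum_ia_i^2$ holds, for a constant $A$, in orthonormal bases and in the frames of [14]. The block algorithms can thus lose a factor of order $N/\log^2N$ in the number of parameters.

Earlier hardness results concern different problems. Sparse approximation is NP-hard when the dictionary is part of the input [6], whereas $\mathcal D$ is fixed. Bandeira, Charikar, Singer, and Zhu [2] show that it is hard to approximate the largest total correlation of shifted signals. This gives no lower bound on the ratio for the cost (2.3).

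Our algorithms use several earlier ideas. Wang, Jiang, and Lawler [20] approximate tree alignments by labeling internal nodes with data from the leaves. We organize such labels as a Laplacian pyramid [3] of local approximants, in the spirit of DeVore and Popov [7], and analyze them by randomized sampling, as in [11]. The contrast between polynomial dynamic programs for disjoint supports and quasi-polynomial ones for overlapping supports appears in the work of Guha and Harb [10] on approximation in a fixed wavelet basis.

## 3. Flow optimization in a square.

We treat a family of costs that includes (2.3). For $0\le q_0\le q_1\le2$, let

$$\omega(t)=\min(|t|^{q_0},|t|^{q_1}),\qquad\kappa=\begin{cases}1&\text{if }0<q_0\le q_1<2,\\ \Lambda^2&\text{otherwise,}\end{cases}\tag{3.1}$$

with $0^0=0$. For a sequence $a$, write $\omega(a)=\sum_i\omega(a_i)$ and $\|a\|_q^q=\sum_i|a_i|^q$. The Lagrangian corresponds to $(q_0,q_1)=(0,2)$, and the $\ell^q$ cost to $q_0=q_1=q$. An *operation* is an arithmetic operation, a comparison, or the evaluation of a power on real numbers.

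In this section the square is fixed, the flows are horizontal, and the image is normalized so that $T=1$. If $a(g)$ and $a^+(g)$ are the coefficients of $f$ in the bandelet basis and the completed basis of $g$, the costs of $g$ are

$$\mathcal C(g)=\omega(a(g))+M_G(g),\qquad\mathcal C^+(g)=\omega(a^+(g))+M_G(g).$$

### 3.1. Labeled pyramids.

A *cell* of level $l$, for $0\le l\le L$, is a dyadic interval $Q\subset[0,n)$ of length $2^l$. Let $E_Q=\{\mathbf 1_Qv:v\in V_l\}$, with orthonormal basis $e_1,\dots,e_r$. A sample $(x_1,\dots,x_r)\in Q^r$ is *stable* if $\det(2^{l/2}e_i[x_k])^2\ge1/2$. It then has Lagrange vectors $\ell_1,\dots,\ell_r\in E_Q$, defined by $\ell_i[x_k]=\delta_{ik}$. The following lemma is proved in Appendix A.1.

**Lemma 3.1.** *The dimension $r$ is at most $C$, and $\|v\|_\infty\le C2^{-l/2}\|v\|$ for $v\in E_Q$. A proportion at least $c$ of the samples is stable. The Lagrange vectors of a stable sample satisfy $\|\ell_i\|\le C2^{l/2}$.*

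The range of $y$ in (2.1) depends only on $\min g$ and $\max g$. Given this range, let $f_{x,t}=(f[x,y+t])_y\in\mathbb R^H$ be column $x$ shifted by $t$. A *label* of a cell $Q$ of level $l\ge1$ is any array

$$z_Q=\sum_{i=1}^r\ell_i\otimes f_{x_i,t_i},\tag{3.2}$$

where $(x_i)$ is a stable sample and the integers $t_i$ satisfy $|t_i|\le2n$. Each cell has $N^{O(1)}$ labels. The shifts $t_i$ are not required to agree with the flow. At level 0, the label of $\{x\}$ is $\delta_x\otimes f_{x,g[x]}$. Let $z_l$ be the sum of the labels of level $l$, so that $z_0=Wf$.

The labels are projected on spaces $U_l$ with orthonormal bases $\{\chi_{l,m}\}_m$. There are two choices.

- **Case (a), for the bandelet basis.** $U_l=V_l$ and $\chi_{l,m}=\phi_{l,m}$.
- **Case (b), for the completed basis.** $U_l$ is the sum of the $E_Q$ over the cells of level $l$, and $\{\chi_{l,m}\}_m$ is the union of their bases.

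In both cases $V_l\subset U_l$ and $U_{l+1}\subset U_l$. The vector $\chi_{l,m}$ is bounded by $C2^{-l/2}$ and supported in an interval of length $C2^l$. Let $\Pi_l$ be the orthogonal projector on $U_l$, acting on the variable $x$. The *residuals* are

$$\rho_{l,m,e}=\langle\Pi_lz_l-\Pi_{l+1}z_{l+1},\,\chi_{l,m}\otimes e\rangle,\qquad0\le l\le L,\quad e\in\mathcal E_l,\tag{3.3}$$

where the second term is omitted for $l=L$. The differences telescope, so for every choice of labels

$$Wf=\sum_{l,m,e}\rho_{l,m,e}\ \chi_{l,m}\otimes e.\tag{3.4}$$

### 3.2. Near-best flows.

**Theorem 3.2.** *For every image, one can compute with $N^{O(\log N)}$ operations an admissible flow $\hat g$ such that $\mathcal C(\hat g)\le C\kappa\min_g\mathcal C(g)$. With $N^{O(1)}$ operations, one can compute an admissible flow $\hat g$ such that $\mathcal C^+(\hat g)\le C\kappa\min_g\mathcal C(g)$.*

*Proof of Theorem 3.2.* The two statements correspond to cases (a) and (b), which are treated together. We use three lemmas, proved in Appendices A.2–A.4. In the first two, $q\in\{q_0,q_1\}$.

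The first lemma shows that sparse residuals give sparse coefficients. For any sequence $\rho$, let $\mathsf S\rho$ be the coefficients of the right-hand side of (3.4). They are taken in the bandelet basis in case (a) and in the completed basis in case (b), both in warped coordinates.

**Lemma 3.3.** *One has $\|\mathsf S\rho\|_q^q\le C\sigma_q\|\rho\|_q^q$, where $\sigma_0=\Lambda^2$, $\sigma_2=\Lambda$, and $\sigma_q=1$ for $0<q<2$.*

The second lemma shows that a good flow has labels with sparse residuals. Draw a uniform stable sample in each cell. Let $I_l$ be the operator that interpolates in $E_Q$ at this sample, on each cell $Q$ of level $l$. For an array $u$ with bandelet coefficients $a$, let $\mathsf Aa$ be the residuals (3.3) of $z_l=I_lu$. The random operator $\mathsf A$ is linear.

**Lemma 3.4.** *One has $\mathbb E\|\mathsf Aa\|_q^q\le C\tau_q\|a\|_q^q$, where $\tau_2=\Lambda$ and $\tau_q=1$ for $0\le q<2$.*

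We charge the residuals with the penalty $\tilde\omega(t)=\min(\sigma_{q_0}|t|^{q_0},\sigma_{q_1}|t|^{q_1})$.

**Lemma 3.5.** *A flow and labels that minimize $\tilde\omega(\rho)+M_G(g)$ can be computed with $N^{O(\log N)}$ operations in case* (a) *and $N^{O(1)}$ operations in case* (b).

Both penalties increase with $|t|$ and are multiplied by at most 4 when $t$ is doubled. Hence $\omega(s+t)\le4\omega(s)+4\omega(t)$, and likewise for $\tilde\omega$. Split $\rho=\rho'+\rho''$ according to which term attains the minimum in $\tilde\omega$. Lemma 3.3 gives

$$\omega(\mathsf S\rho)\le4\|\mathsf S\rho'\|_{q_0}^{q_0}+4\|\mathsf S\rho''\|_{q_1}^{q_1}\le C\,\tilde\omega(\rho).\tag{3.5}$$

Split $a=a'+a''$ in the same way for $\omega$. Since $\sigma_q\tau_q\le\kappa$ for $q\in\{q_0,q_1\}$, Lemma 3.4 gives

$$\mathbb E\,\tilde\omega(\mathsf Aa)\le C\sigma_{q_0}\tau_{q_0}\|a'\|_{q_0}^{q_0}+C\sigma_{q_1}\tau_{q_1}\|a''\|_{q_1}^{q_1}\le C\kappa\,\omega(a).\tag{3.6}$$

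Let $g$ minimize $\mathcal C$. The arrays $I_lWf$ are sums of labels (3.2), with $t_i=g[x_i]$. By (3.6), some labeling of $g$ therefore satisfies $\tilde\omega(\rho)+M_G(g)\le C\kappa\,\mathcal C(g)$. The minimizer $(\hat g,\hat\rho)$ of Lemma 3.5 does at least as well. By (3.4), $\mathsf S\hat\rho$ equals $a(\hat g)$ in case (a) and $a^+(\hat g)$ in case (b). Inequality (3.5) concludes the proof. □

Both algorithms are deterministic, since the random samples serve only to show that good labels exist.

## 4. Near-best bandelet frames.

The cost of a frame for the penalty (3.1) is

$$\mathcal L_\omega(f,T,\mathcal F)=T^2\sum_{b\in\mathcal F}\omega(\langle f,b\rangle/T)+T^2(M_S+M_G).$$

One always has $\mathcal L\le\mathcal L_\omega$, with equality for $(q_0,q_1)=(0,2)$.

**Theorem 4.1.** *Let $p\ge2$, let the flows be as in Definition 2.1, and let $\omega$ and $\kappa$ be given by (3.1). For every image $f$ and every $T>0$, one can compute a frame $\widehat{\mathcal F}$ such that*

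$$\mathcal L_\omega(f,T,\widehat{\mathcal F})\le C\kappa\min_{\mathcal F\in\mathcal D}\mathcal L_\omega(f,T,\mathcal F).\tag{4.1}$$

*This takes $N^{O(\log N)}$ operations with $\widehat{\mathcal F}\in\mathcal D$, and $N^{O(1)}$ operations with $\widehat{\mathcal F}\in\mathcal D^+$.*

*Proof of Theorem 4.1.* In each of the $O(N^2)$ dyadic squares, apply Theorem 3.2 to $f/T$ in both orientations. Retain the cheapest among the two resulting bases and the wavelet basis. Its cost is at most $C\kappa$ times that of any basis allowed by $\mathcal D$ in this square. Then minimize the total cost of the retained bases over all quadtrees, by comparing each square with its four children from the bottom up. The quadtree of a best frame is one of the competitors, which proves (4.1). □

**Corollary 4.2.** *With either algorithm, thresholding in $\widehat{\mathcal F}$ has the following properties.*

(i) *Suppose that some frame of $\mathcal D$ discards coefficients of total energy at most $E>0$ while using $M$ parameters. For $(q_0,q_1)=(0,2)$ and $T^2=E/M$, the computed approximation has at most $CM\Lambda^2$ parameters and squared error at most $CE\Lambda^2$.*

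(ii) *Let $A>0$ and $0<q_0<2/(\alpha+1)<q_1<2$. Suppose that some frame of $\mathcal D$ has $M_S+M_G\le M$, and that its $k$th largest coefficient has amplitude at most $Ak^{-(\alpha+1)/2}$ for all $k$. For $T=AM^{-(\alpha+1)/2}$, the computed approximation has at most $C_\alpha M$ parameters and squared error at most $C_\alpha A^2M^{-\alpha}$.*

*Proof of Corollary 4.2.* In (i), the given frame has $\mathcal L\le2E$. In (ii), it has
$$\mathcal L_\omega\le T^2M+T^2\sum_k\omega\big((M/k)^{(\alpha+1)/2}\big)\le C_\alpha T^2M.$$
Apply (4.1) and (2.4). □

A power law decay in any bandelet frame is thus exploited in polynomial time, with no logarithmic loss and no knowledge of the flows. The exponent of the running time grows with $p$, and we make no claim of practical efficiency. We do not know whether (4.1) can be reached in polynomial time with an output in $\mathcal D$ itself.

## 5. Lower bound.

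An isolated pixel has about $\Lambda^2$ nonzero bandelet coefficients. A group of pixels can have far fewer, if the flow aligns them so that their coarse coefficients cancel. This section shows that such cancellations are hard to find. The exponential time hypothesis [12] implies that 3-SAT with $t$ variables cannot be decided in time $2^{o(t)}$. Running times now refer to the Turing model.

**Theorem 5.1.** *Let $p\ge3$, and suppose that the flows resolve pixels. Consider an algorithm whose input is an image $f$ and a threshold $T$, given by integers of $O(\log N)$ bits, and which returns $\widehat{\mathcal F}\in\mathcal D^+$ with*

$$\mathcal L(f,T,\widehat{\mathcal F})\le R(N)\min_{\mathcal F\in\mathcal D}\mathcal L(f,T,\mathcal F).$$

(i) *If $R$ is bounded and the running time is $N^{O(1)}$, then* P = NP.

(ii) *If $R(N)=o((\log N/\log\log N)^2)$ and the running time is $2^{(\log N)^{O(1)}}$, then the exponential time hypothesis is false.*

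*Proof of Theorem 5.1.* Consider Boolean variables numbered $0,\dots,\nu$, where variable 0 is always false. A *constraint* is a triple of variables. It is satisfied when exactly one of its three entries is true. We consider systems of $J\ge2$ constraints with $\nu\le3J$.

By the PCP theorem [1], there is $\delta>0$ such that 3-SAT reduces in polynomial time to distinguishing satisfiable 3-SAT formulas from those in which every assignment violates a proportion at least $6\delta$ of the clauses. We convert clauses to constraints by the standard variant of Schaefer's reduction [18]. Give each variable $z$ a partner $\bar z$. Replace each clause $z_1\vee z_2\vee z_3$ of literals by the six constraints

$$(\bar z_1,u_1,u_2),\quad(u_2,z_2,u_3),\quad(u_3,u_4,\bar z_3),\quad(z_i,\bar z_i,0)\ \text{ for }i=1,2,3,$$

where the $u_i$ are new variables. The last three constraints force partners to be negations. The first three can then be satisfied exactly when the clause is true. The resulting system is therefore either satisfiable or *far from satisfiable*, meaning that every assignment violates at least $\delta J$ constraints.

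**Proposition 5.2.** *Under the hypotheses of Theorem 5.1, there is a constant $C_0$ with the following property. Given a system of $J$ constraints and an even $\Lambda\ge C_0\log_2J$, one can compute in time $N^{O(1)}$ an image and a threshold, given by integers of $O(\Lambda)$ bits, such that*

$$\min_{\mathcal F\in\mathcal D}\mathcal L(f,T,\mathcal F)\le CT^2N\log^2J\quad\text{if the system is satisfiable,}\tag{5.1}$$

$$\min_{\mathcal F\in\mathcal D^+}\mathcal L(f,T,\mathcal F)\ge cT^2N\Lambda^2\quad\text{if it is far from satisfiable.}\tag{5.2}$$

The Lagrangian of a given frame can be evaluated within a factor 2 in polynomial time. The algorithm thus separates the two cases as soon as $R(N)<c(\Lambda/\log J)^2$.

For (i), take $\Lambda$ of the order of a large constant times $\log J$, so that $N=J^{O(1)}$. For (ii), let the running time be at most $2^{O(\Lambda^A)}$ with $A\ge1$. Starting from a formula with $t$ variables, take $\Lambda=2\lceil t^{1/(2A)}\rceil$. Then $\log J=O(\log t)=O(\log\Lambda)$, so the cases are separated for large $t$. The total time is $2^{O(\sqrt t)}$. □

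*Proof of Proposition 5.2.* The constant $C_0$ is taken large enough for all the inequalities below. Each variable is represented by a few columns, provided by the following lemma, proved in Appendix B.1. In its statement, $P_l$ is the projector of the wavelet transform on $\mathbb Z$.

**Lemma 5.3.** *One can compute in time $J^{O(1)}$ an integer $5\le l_0\le C\log J$, disjoint sets $X_0,\dots,X_\nu\subset[0,2^{l_0-2})$ of at most $2p$ integers, and vectors $v_i,w_i$ supported in $X_i$, such that for all $l\ge l_0$:*

(i) *$v_i$ has no zero on $X_i$, and a vector supported in $X_i$ lies in the kernel of $P_l$ if and only if it is a multiple of $v_i$;*

(ii) *$P_lw_i=P_lw_0\ne0$ and $\sum_xw_i[x]=1$.*

*The image.* With a constraint $(i_1,i_2,i_3)$ we associate five *patterns*. Four of them are the rigidity patterns $v_i\otimes\delta_0$, for $i=0,i_1,i_2,i_3$. The fifth is the constraint pattern

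$$(w_{i_1}+w_{i_2}+w_{i_3}-2w_0)\otimes\delta_0-w_0\otimes\delta_{-2}.\tag{5.3}$$

This gives a list $G_0,\dots,G_{5J-1}$ of patterns, each with at most $C$ pixels. With $D=\sqrt N$, define for $0\le x,y<N$

$$f[x,y]=\beta[x](-1)^y+\sum_{0<\xi,\eta<D}G_{\eta\bmod5J}[x-\xi D,\,y-\eta D].\tag{5.4}$$

The first term is a background that makes fine segmentations expensive. The next lemma, proved in Appendix B.2, fixes the threshold.

**Lemma 5.4.** *There is a constant integer $C_1\ge1$ such that the patterns are bounded by $N^{C_1}$ and the following holds. After arbitrary shifts of its rows or of its columns, the inner product of a pattern with a translate of $\psi_l\otimes\psi_j$, for $l,j\le\Lambda$, is either zero or of amplitude at least $T:=N^{-C_1}$.*

We prove (5.1) and (5.2) for this real image and round it at the end.

*Satisfiable systems.* Use the whole image as a single square. Given a satisfying assignment, set $g[x]=2$ if $x\in\xi D+X_i$ for some $0<\xi<D$ and some true variable $i$. Set $g[x]=0$ otherwise. This flow has at most $KN$ parameters.

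Rigidity patterns are merely translated by the warping. If, say, $i_1$ is the true entry, the two rows of the warped pattern (5.3) are $w_{i_2}+w_{i_3}-2w_0$ and $w_{i_1}-w_0$. Since $2^{l_0}$ divides $D$, Lemma 5.3 shows that every row of every warped pattern is orthogonal to $V_{l_0}$. A pattern therefore has nonzero coefficients only at levels $j\le l_0$ in (2.2), and at most $Cj$ of them at level $j$. The patterns contribute at most $CNl_0^2$ nonzero coefficients.

The warped background differs from $\beta[x](-1)^y\mathbf 1_{[0,N)}(y)$ at four pixels in each shifted column. The latter array has at most $CN$ nonzero coefficients, because $\beta\in V_L$. The modified pixels add at most $CD2^{l_0}\Lambda^2\le CN$ more. This proves (5.1).

*Systems far from satisfiable.* Let $\mathcal F\in\mathcal D^+$. We may assume that $\mathcal L(f,T,\mathcal F)\le T^2N\Lambda^2$.

**Step 1: Large squares with flows cover half of the image.** We first show that a square of width $n$ contributes at least $cnT^2$ to $\mathcal L$. For $n\le C$, its quadtree node suffices. For larger $n$, observe that in every allowed basis, and for each $m$, the space of arrays $v[x]\,\psi_{1,m}[y]$ is spanned by basis vectors in warped coordinates.

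Patterns occupy at most two rows out of $D$. Hence, for at least $n/4$ values of $m$, the vector $\psi_{1,m}$ is a translate of $\psi_1$ and some warped column equals $\pm(-1)^y$ on its support. For a horizontal flow or no flow, take the middle column. For a vertical flow, take a warped column that passes through the middle column at this height. By (W3), each of these orthogonal spaces carries an energy of at least 2, and so contributes at least $\min(2,T^2)=T^2$.

The widths thus sum to at most $CN\Lambda^2$. The squares with $n\le N^{7/8}$ consequently have total area at most $CN^{15/8}\Lambda^2\le N^2/2$. Call the other squares *large*. A large square with no flow would have $cn^2$ coefficients $\langle f,\phi_{1,m}\otimes\psi_{1,m'}\rangle=\pm2$, which contradicts the bound on $\mathcal L$. Every large square therefore has a flow.

**Step 2: Many patterns survive at coarse scales.** Let $l_1=\Lambda/2-C_2$. The constant $C_2$ is chosen so that products of wavelets or scaling vectors of levels at most $l_1$ have supports of diameter less than $D/4$, with or without warping. In a large square, consider only the patterns at distance at least $D/2$ from the boundary. Call such a pattern $G$ *active* if $(P_{l_1}\otimes P_{l_1})WG\ne0$.

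Suppose that the flow is vertical. The pattern (5.3) has $\sum G[x,y]=0$ and $\sum y\,G[x,y]=2$, and shifting its rows changes neither sum. By (W2), every constraint pattern is active.

Suppose that the flow is horizontal, and fix $\xi$. If a pattern is inactive, then (W2) and $p\ge3$ imply, for any origin of $y$, that

$$P_{l_1}\mu_k=0\quad\text{for}\quad\mu_k[x]=\sum_yy^k\,WG[x,y],\quad k=1,2.\tag{5.5}$$

Lemma 5.3 applies, because $2^{l_1}$ divides both $\xi D$ and the coordinates of the corner of the square. For a rigidity pattern, (5.5) says that $v_i[x]\,g[\xi D+x]$ is a multiple of $v_i[x]$, where columns are numbered as in (5.4). Thus $g$ takes a constant value $g_i$ on $\xi D+X_i$. If all five patterns of a constraint are inactive, put $t_i=g_i-g_0$. Applying (5.5) to (5.3) gives

$$t_{i_1}+t_{i_2}+t_{i_3}=2,\qquad t_{i_1}^2+t_{i_2}^2+t_{i_3}^2=4.$$

The only integer solutions are the permutations of $(2,0,0)$.

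Declare variable $i$ true when $g[\xi D+\min X_i]=g[\xi D+\min X_0]+2$. We have shown that a constraint with five inactive patterns is satisfied by this assignment. Each complete copy of the list above $\xi$ therefore contains at least $\delta J$ active patterns.

A large square has $n/D\ge N^{3/8}$, which is much larger than $5J$. In either orientation it thus contains at least $cn^2/D^2$ active patterns. By Step 1, there are at least $cN$ in total.

**Step 3: An active pattern costs $c\Lambda^2T^2$.** A warped pattern lies in a box whose sides are at most $2^{l_0}$. The following lemma is proved in Appendix B.3.

**Lemma 5.5.** *There is a constant integer $C_3$ with the following property. Let $G$ be supported in a box with sides at most $2^{l_0}$, and suppose that $(P_{l_1}\otimes P_{l_1})G\ne0$. If $l_0\le l,j\le l_1-C_3$, then $\langle G,\psi_{l',m}\otimes\psi_{j',m'}\rangle\ne0$ for some $m,m'$ and some $l<l'\le l+C_3$, $j<j'\le j+C_3$.*

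Apply the lemma with $l,j\in l_0+C_3\mathbb N$, taking the level along the flow strictly larger than the level across it. This gives $c\Lambda^2$ distinct vectors, each of which belongs to both the bandelet basis and the completed basis. None of them meets another pattern, and they are orthogonal to the background by (W3). By Lemma 5.4, the corresponding coefficients of $f$ have amplitude at least $T$. Summing over the active patterns proves (5.2).

*Rounding.* Multiply $f$ and $T$ by $N^{C_1+2}$, so that $T=N^2$. Replace each pixel by an integer within distance 1. In any frame, $\sqrt{\mathcal L}$ is a 1-Lipschitz function of the coefficients, and the bands have total area at most $4N^2$. Thus $\sqrt{\mathcal L}$ changes by at most $2N$, which is negligible compared with $T\sqrt N$. □

Together, Theorems 4.1 and 5.1 determine the attainable factor up to $O((\log\log N)^2)$, under the hypotheses of Theorem 5.1 and the exponential time hypothesis. The proof uses a second moment in (5.5), so the lower bound remains open for $p=2$.

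## Appendix A. Proofs of lemmas for Theorem 3.2.

### A.1. Lemma 3.1: Stable samples.

*Proof of Lemma 3.1.* The bounds on $r$ and $\|v\|_\infty$ are trivial for bounded $l$, so let $l$ be large. The Daubechies scaling function $\varphi$ is continuous, has integral 1, and is supported in $[1-p,p]$. By the construction in [4], a vector $v\in V_l$ lists the level 0 scaling coefficients of the restriction to $[0,n]$ of a function $\sum_m\gamma_m2^{-l/2}\varphi(2^{-l}t-m)$. For $p\le x<n-p$,

$$v[x]=\sum_m\gamma_m\,\phi_l[x-2^lm],\qquad2^{l/2}\phi_l[x]=\int\varphi(2^{-l}(x+t))\,\varphi(t)\,dt.\tag{A.1}$$

The remaining samples are inner products of that function with unit norm functions supported within distance $2p$ of an end.

Let $Q=[2^lk,2^l(k+1))$. Since $\phi_l$ is supported in $[(1-p)(2^l-1),\,p(2^l-1)]$, the values of $v$ on $Q$ depend only on $\gamma=(\gamma_{k+m})_{|m|<p}$. They are bounded by $C2^{-l/2}\|\gamma\|$. By (A.1), $2^{l/2}\phi_l[x]-\varphi(2^{-l}x)$ tends to zero uniformly. Hence, uniformly for $\|\gamma\|=1$,

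$$\sum_{x\in Q}v[x]^2\longrightarrow\int_0^1\Big|\sum_{|m|<p}\gamma_{k+m}\,\varphi(t-m)\Big|^2dt.$$

The restrictions to $[0,1]$ of the functions $\varphi(t-m)$, $|m|<p$, are linearly independent [13, 17]. Thus $\|\mathbf 1_Qv\|\ge c\|\gamma\|$, which proves both bounds.

For every $l$, the entries $2^{l/2}e_i[x]$ are therefore bounded by $C$, and so is the determinant that defines stability. By the Cauchy–Binet formula, the mean of its square over $Q^r$ is $r!\ge1$. A proportion at least $c$ of the samples is thus stable. For these, Cramer's rule gives $\|\ell_i\|_\infty\le C$. □

### A.2. Lemma 3.3: From residuals to coefficients.

We first record three facts. For a matrix $B$, write $|B|_q=\sup_v\|Bv\|_q^q/\|v\|_q^q$.

First, $|B\otimes B'|_q\le|B|_q|B'|_q$. For $q\le1$, $|B|_q$ is the largest value of $\|\cdot\|_q^q$ on a column. For $1<q<2$, the Riesz–Thorin theorem gives $|B|_q\le|B|_1^{2-q}|B|_2^{q-1}$.

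Second, for a possibly random matrix $B$ with blocks $B_{j,l}$ and a fixed $\varepsilon>0$,

$$\mathbb E\|B_{j,l}v\|_q^q\le C2^{-\varepsilon|j-l|}\|v\|_q^q\ \text{ for all }j,l,v\quad\Longrightarrow\quad\mathbb E\|Bv\|_q^q\le C\|v\|_q^q.\tag{A.2}$$

Indeed, the blocks on one diagonal have disjoint rows and columns. The diagonals are summed by subadditivity if $q\le1$, and by Minkowski's inequality otherwise.

Third, for $j\ge l-1$, let $\Gamma_{j,l}$ be the orthogonal matrix that converts coefficients in $\mathcal E_l$ to coefficients in $\mathcal E_j$. For $j=l-1$, its columns have at most $C$ nonzero entries. For $j\ge l$, the wavelets of $\mathcal E_l$ belong to $\mathcal E_j$. By (W1), each $\phi_{l,m}$ has at most $C$ nonzero coefficients at each level $i\in[l,j]$, bounded by $C2^{-(i-l)/2}$. Therefore

$$|\Gamma_{j,l}|_0\le C(2+j-l),\qquad|\Gamma_{j,l}|_q\le C\quad\text{for }0<q\le2.\tag{A.3}$$

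*Proof of Lemma 3.3.* The vectors $\chi_{l,m}\otimes e$ are orthonormal for each $l$, and there are at most $\Lambda$ levels. The Cauchy–Schwarz inequality settles $q=2$.

For $q<2$, consider the matrix $B=(\langle\psi_{j,m'},\chi_{l,m}\rangle)_{m',m}$. It satisfies $|B|_2\le1$, and the size and support bounds show that its entries are at most $C2^{-|j-l|/2}$.

Each column of $B$ has at most $C$ nonzero entries. For $j>l$, this follows from the supports. For $j\le l$, we have $\psi_{j,m'}\perp V_l$, so $B=0$ in case (a). In case (b), $\chi_{l,m}=\mathbf 1_Qv$ with $v\in V_l$, so only the wavelets that straddle an end of $Q$ contribute. It follows that

$$|B|_q\le C\,2^{-\min(q,\,2-q)\,|j-l|/2}.$$

The nonzero blocks of $\mathsf S$ are $B\otimes\Gamma_{j,l}$ with $j>l$ in case (a), and $B\otimes\Gamma_{L,l}$ in case (b). For $0<q<2$, apply (A.3) and (A.2). For $q=0$, a column of $\mathsf S$ has at most $C\Lambda$ nonzero entries in each of at most $\Lambda$ blocks. □

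### A.3. Lemma 3.4: From coefficients to residuals.

*Proof of Lemma 3.4.* The residuals of $z_l=I_lu$ are $\langle u,\lambda_{l,m}\otimes e\rangle$, where

$$\lambda_{l,m}=I_l^*\chi_{l,m}-I_{l+1}^*\Pi_{l+1}\chi_{l,m},$$

and the second term is omitted for $l=L$. Here $I_l^*v=\sum\langle v,\ell_i\rangle\,\delta_{x_i}$, summed over all sample points of level $l$. The vectors $\chi_{l,m}$ and $\Pi_{l+1}\chi_{l,m}$ have norm at most 1 and supports of length at most $C2^l$. With Lemma 3.1, this gives three properties.

1. The vector $\lambda_{l,m}$ has at most $C$ nonzero entries, each bounded by $C2^{l/2}$.
2. For each $x$, the expected number of $m$ with $\lambda_{l,m}[x]\ne0$ is at most $C2^{-l}$. Indeed, there are at most $C$ such $m$, and there are none unless $x$ is sampled at level $l$ or $l+1$. That event has probability at most $C2^{-l}$, since a proportion at least $c$ of all samples is stable.
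3. For $l<L$, $\lambda_{l,m}\perp V_{l+1}$, because $I_l$, $I_{l+1}$, and $\Pi_{l+1}$ act as the identity on $V_{l+1}$.

For $q=2$, properties 1 and 2 bound the expected energy of the residuals of level $l$ by $C2^l\sum_x2^{-l}\|u[x,\cdot]\|^2=C\|a\|_2^2$. Summing over the levels gives the factor $\Lambda$.

Let $q<2$. The block of $\mathsf A$ from bandelet level $j$ to residual level $l$ vanishes for $j\ge l+2$, by property 3. Otherwise, put $i=l-j\ge-1$. The block is then $B\otimes\Gamma_{l,j}$ with $B=(\langle\lambda_{l,m},\psi_{j,m'}\rangle)_{m,m'}$.

By property 1 and (W1), each row of $B$ has at most $C$ nonzero entries, bounded by $C2^{i/2}$. Summing property 2 over the support of $\psi_{j,m'}$ shows that each column has at most $C2^{-i}$ nonzero entries in expectation. Hence

$$\mathbb E\|Bv\|_q^q\le C2^{iq/2}\sum_{m'}|v_{m'}|^q\ \mathbb E\,\#\{m:B_{m,m'}\ne0\}\le C2^{-i(1-q/2)}\|v\|_q^q.$$

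By (A.3), the deterministic factor $\Gamma_{l,j}$ multiplies this bound by at most $C(2+i)$. The lemma follows from (A.2). □

### A.4. Lemma 3.5: Dynamic programming.

*Proof of Lemma 3.5.* Enumerate the $O(n^2)$ values of $(\min g,\max g)$. To enforce one of them, delete the vertices whose values are out of range, and add two bits to each vertex to record whether the two extremes have been met. In the last layer, keep only the vertices where both have been met. The range of $y$ and the lists of labels are now fixed.

In case (b), the residuals of a cell depend only on its label and that of its parent. For a cell $Q$, tabulate the smallest sum of the vertex costs in $Q$ and the residual costs of the strict descendants of $Q$. The table is indexed by the label of $Q$ and by the vertices of the path at the first and last columns of $Q$, so it has $N^{O(1)}$ entries.

The tables of level 0 are immediate, since the vertex determines the label. The table of a larger cell is obtained by trying all pairs of entries of its two children whose inner vertices are joined by an edge, and adding the residual costs of the children. Fewer than $4p$ cells have level $L$, and they are combined by enumeration, adding their own residual costs. The total cost is $N^{O(1)}$ operations.

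In case (a), the residuals of index $(l,m)$ depend only on the labels of levels $l$ and $l+1$ within distance $C2^l$ of $2^lm$. Sweep $x$ from 0 to $n-1$. The state at $x$ contains, for every $l\ge1$, the labels of the cells of level $l$ within distance $C2^l$ of $x$. It also contains the part of the path within distance $C$ of $x$. There are $N^{O(\Lambda)}$ states.

Consecutive states are required to agree on their common entries. Each cell is present for an interval of values of $x$, so sequences of compatible states correspond exactly to labeled paths. Charge the residuals of index $(l,m)$ at $x=2^lm$, and each vertex at its own layer. The minimization is then a shortest path problem of size $N^{O(\Lambda)}$. □

## Appendix B. Proofs of lemmas for Theorem 5.1.

### B.1. Lemma 5.3: Columns for the variables.

*Proof of Lemma 5.3.* Let $d=2p-1$ and $s=2p(\nu+1)$. Let $k$ be the smallest integer with $2^k\ge s^{d^2}$, and put $l_0=k+d$. If $w$ is supported in $[0,2^k)$ and $l\ge k$, all its nonzero scaling coefficients of level $l$ appear in

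$$\Phi_lw=\big(\langle w,\phi_l[\,\cdot-2^lm]\rangle\big)_{|m|<p}\in\mathbb R^d.$$

The two-scale relation gives $\Phi_{l+1}w=B\,\Phi_lw$, with the fixed $d\times d$ matrix $B=(h[m'-2m])_{m,m'}$. The kernel of $B^i$ is the same for all $i\ge d$. Hence the condition $P_lw=0$ does not depend on $l\ge l_0$.

Let $\zeta_x=\Phi_{l_0}\delta_x$ for $0\le x<2^k$. The coordinates of $\zeta_x$ sum to $2^{-l_0/2}$, so $\zeta_x\ne0$. Let $r\ge1$ be the smallest integer such that some subspace $Z$ of dimension $r$ contains $\zeta_x$ for at least $s^{r^2}$ indices $x$. Then $r\le d$. By minimality, $Z$ is spanned by these vectors, so it can be found by trying all sets of at most $d$ indices.

We select $s$ of these indices such that any $r$ of the corresponding vectors are independent. For $r=1$, any selection works. For $r\ge2$, select them one at a time, avoiding the spans of at most $r-1$ earlier vectors. There are at most $s^{r-1}$ such spans, and each accounts for fewer than $s^{(r-1)^2}$ indices. Fewer than $s^{r^2}$ indices are excluded, so the selection succeeds.

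From the selected indices, form $\nu+1$ disjoint sets $X_i$ of size $r+1$. On each $X_i$, the vectors $\zeta_x$ satisfy exactly one linear relation up to a factor, and none of its coefficients vanishes. These coefficients, normalized so that one of them is 1, define $v_i$ and give (i).

Fix $x_*\in X_0$. Define $w_i$ on the first $r$ points of $X_i$ by $\sum_xw_i[x]\zeta_x=\zeta_{x_*}$. Then $\Phi_{l_0}w_i=\Phi_{l_0}w_0\ne0$, and summing the coordinates gives $\sum_xw_i[x]=1$. This proves (ii).

The $h[t]$ are algebraic numbers. All the computations are thus exact linear algebra of bounded dimension in a fixed number field, on $2^k=J^{O(1)}$ vectors. □

### B.2. Lemma 5.4: Size of nonzero coefficients.

*Proof of Lemma 5.4.* We use two standard properties of the absolute multiplicative height [19, Chapter 3]. An integer polynomial of degree $l$ whose coefficients have absolute sum $S$, evaluated at fixed algebraic numbers, has height at most $SC^l$. A nonzero element of height $B$ in a number field of degree $d$ has modulus between $B^{-d}$ and $B^d$.

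The entries of $\phi_l$ and $\psi_l$ are such polynomials in the $h[t]$, with $S\le(2p)^l$. For $l\le\Lambda$, their heights are at most $N^C$. By Cramer's rule, the values of a pattern are obtained from boundedly many such entries by boundedly many field operations. The same is true of the inner products in the lemma, since a pattern has at most $C$ pixels. A field operation on numbers of heights $B$ and $B'$ gives a height at most $2BB'$. All these numbers therefore have height at most $N^C$ in a fixed number field. □

### B.3. Lemma 5.5: Persistence across scales.

*Proof of Lemma 5.5.* Let $v$ be supported in an interval of length $2^l$, and suppose that $(P_l-P_{l+C_3})v=0$. Then $z=P_lv$ belongs to $V_{l+C_3}$ and is supported in an interval of length $C2^l$. By (W1),

$$\|z\|^2\le C2^l\|z\|_\infty^2\le C2^{-C_3}\|z\|^2.$$

For $C_3$ large enough, this forces $P_lv=0$.

If all the coefficients in the lemma vanished, we would have $\big((P_l-P_{l+C_3})\otimes(P_j-P_{j+C_3})\big)G=0$. Applying the one-dimensional statement to the rows gives $\big(P_l\otimes(P_j-P_{j+C_3})\big)G=0$. Applying it to the columns then gives $(P_l\otimes P_j)G=0$. Since the spaces are nested, this contradicts $(P_{l_1}\otimes P_{l_1})G\ne0$. □
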